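# SHARP BOUNDS FOR STOCHASTIC ENUMERATION OF RANDOM TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaisman and Kroese proved that Stochastic Enumeration (SE) is a fully polynomial randomized approximation scheme (FPRAS) for the size of most Galton–Watson trees. They assume that degrees are bounded, that the mean offspring exceeds one by a fixed amount, and that the tree is rarely much smaller than its expectation. We prove an error bound that needs only a finite positive mean. On a tree conditioned to reach height $h$, one run with budget $B$ has mean relative error at most $120\,h\,\eta(hB)$, where $\eta(q)$ measures the relative error of an average of $q$ offspring counts. For a fixed supercritical law with finite mean, SE is an FPRAS for almost all surviving trees if and only if some moment of order greater than one is finite. In that case, and for subexponentially many queries, the bound is optimal up to an absolute constant whenever it is nontrivial. Here the comparison is with all algorithms that must also handle a small perturbation of the law. Finally, SE is almost surely an FPRAS for branching processes with finitely many types and such a moment, with no irreducibility assumption.

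**Key words.** Randomized algorithms, stochastic enumeration, branching processes, query complexity.

**AMS subject classifications.** 68W20, 68W40, 60J80.

## 1. Introduction

The running time of a backtrack search is governed by the number $N$ of nodes in its search tree, and one would like to learn this number without visiting them all. Knuth [16] obtained an unbiased estimate from a single random path. Purdom [18] and Chen [9] reduced its variance by partial backtracking and by stratification. No method that inspects only polynomially many nodes can succeed on all trees [21], so guarantees must concern particular families.

Rubinstein's SE method [20] descends through the tree while keeping a random set of at most $B$ nodes from each level. Vaisman and Kroese [22, Theorem 4.10] analysed it on the first $h$ generations of a Galton–Watson tree. They assume that every node has at most $k$ children, that the offspring mean $\mu$ is larger than $1$ and bounded away from it, and that

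$$\mathbb P\big(N<\mathbb EN/P(h)\big)\to0\qquad(h\to\infty)\tag{1.1}$$

for some polynomial $P$. They conclude that the coefficient of variation of SE is polynomial in $h$ on most trees. For a fixed law, their estimates use a budget of order $h\log h$ and give relative error $\varepsilon$ after $O(P(h)^2h^6\log^3h/\varepsilon^2)$ node queries. Condition (1.1) excludes every fixed law under which a node can be childless. SE has since been combined with importance sampling by Jensen [13], and Rote [19] has extended population methods of this kind to acyclic graphs. We know of no sharper guarantee for SE on random trees.

This article proves the following. Single-type trees are conditioned to reach height $h$.

- **A bound for every law with finite positive mean** (Theorem 4.2). The law may be subcritical, critical or heavy-tailed, and it may depend on $h$. If the variance $\sigma^2$ is finite, one run with $O(h+\sigma^2h^2/(\mu^2\varepsilon^2))$ queries has mean relative error at most $\varepsilon$. If degrees are at most $k$, then $O(kh^2/\varepsilon^2)$ queries suffice for every $\mu>0$.
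- **The exact range of the FPRAS property** (Theorem 4.5). For a fixed law with $1<\mu<\infty$, a finite moment of some order greater than one is necessary and sufficient.
- **A matching lower bound for all algorithms** (Theorem 4.6). It holds near each fixed non-constant supercritical law with such a moment, for subexponentially many queries. In particular, the order $h^2/\varepsilon^2$ cannot be improved when the law is not known exactly.
- **Several types** (Theorem 4.7). SE is almost surely an FPRAS for every fixed branching process with finitely many types and a moment of order greater than one. This follows from a criterion for deterministic trees, which is necessary and sufficient for a single run to be efficient on a family closed under truncation (Corollary 3.4).

Several ideas come from earlier work. Aldous and Vazirani [1] analysed a population search on trees in terms of an imbalance parameter. For particle filters with bounded potentials and good mixing, a population proportional to the time horizon is known to control the normalizing constant [4, 7]. These results concern resampling with replacement, whereas SE never duplicates a node and its population can collapse. Golowich et al. [12] bound the absolute deviation of a sequential Monte Carlo martingale under $\chi^2$ and coverage conditions, and Theorem 3.3(a) is an analogue for SE. Theorem 3.3(b) is in the spirit of the lower bounds for importance sampling in [5, 8]. The function $\eta$ is a rescaling of Klass's $K$-function [15]. Our lower bound uses Le Cam's two-point method with a clipped tilt, as Dang et al. [10] do for mean estimation. For subcritical trees we use the spine constructions of [11, 17].

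Section 2 recalls the algorithm, and Section 3 studies it on a fixed tree. Section 4 contains the results on random trees. Section 5 gives examples, and Section 6 lists open questions. Two auxiliary lemmas and the classical theorems we quote are in the Appendix.

## 2. Estimating the size of a tree

Let $T$ be a finite rooted tree of height at most $h$, where $h\ge1$. Write $L_n$ for its $n$th level, and put

$$Z_n=|L_n|,\qquad N_n=Z_0+\dots+Z_n,\qquad N=N_h.$$

The subtree rooted at $v$ is $T_v$, and $T^{(n)}$ is the truncation of $T$ to levels $0,\dots,n$. A *query* at a known node returns its number of children, and these can then be addressed by index.

> **Algorithm 2.1: Stochastic Enumeration with unit costs**
>
> **Input:** A tree $T$ of height at most $h$ and an integer budget $B\ge1$.
>
> 1. **(Start):** Put $X_0=L_0$ and $w_0=1$. Perform Steps 2 and 3 for $n=0,\dots,h-1$.
> 2. **(Expand):** Query the nodes of $X_n$, and let $S_n$ be the set of their children.
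> 3. **(Thin):** If $|S_n|\le B$, put $X_{n+1}=S_n$ and $w_{n+1}=w_n$. Otherwise let $X_{n+1}$ be a uniform $B$-subset of $S_n$, and put $w_{n+1}=w_n|S_n|/B$.
>
> **Output:** $\hat N=\sum_{n=0}^h\hat Z_n$, where $\hat Z_n=w_n|X_n|$.

As long as $X_n$ is nonempty, we have

$$\hat Z_{n+1}=w_n|S_n|=\hat Z_n\,|S_n|/|X_n|,\tag{2.1}$$

so this is the estimator of [22, Algorithm 2.2]. A run makes at most $hB$ queries. Step 3 can be performed on indices without listing $S_n$, so the number of arithmetic operations is polynomial in $hB$ even when degrees are large.

**DEFINITION 2.1 (Error and efficiency).** *For a fixed tree $T$, let*

$$e_T(B)=\mathbb E\,|\hat N/N-1|,\qquad \mathrm{CV}_T^2(B)=\operatorname{Var}(\hat N)/N^2 .$$

*SE is* efficient *on a family of trees if there are constants $C,c>0$ such that $e_T(B)\le\varepsilon$ whenever $\varepsilon\in(0,1)$, $T$ is a member of height at most $h$, and $B\ge C(h/\varepsilon)^c$.*

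An FPRAS must return a value in $[(1-\varepsilon)N,(1+\varepsilon)N]$ with probability at least $3/4$, at a cost polynomial in $h$ and $1/\varepsilon$. By Markov's inequality, one run has this accuracy when $e_T(B)\le\varepsilon/4$. Efficiency therefore implies the FPRAS property.

## 3. Analysis

In this section $T$ is fixed. Our starting point is that the weight is a running maximum of the level estimates.

**LEMMA 3.1 (Weights).** *We have*

$$w_n=\max\{1,\hat Z_0/B,\dots,\hat Z_n/B\}.\tag{3.1}$$

*For $n\ge1$ and $v\in L_n$,*

$$\mathbb E\big[w_n\mathbf 1\{v\in X_n\}\big]=\mathbb E\big[w_{n-1}\mathbf 1\{v\in S_{n-1}\}\big]=1.\tag{3.2}$$

*Consequently $\mathbb E\hat Z_n=Z_n$, and*

$$e_T(B)=2\,\mathbb E(1-\hat N/N)^+\le2.\tag{3.3}$$

*Proof.* Step 3 gives $w_{n+1}=\max\{w_n,\hat Z_{n+1}/B\}$, which proves (3.1). Given the past, $w_n$ is known and each node of $S_{n-1}$ is kept with probability $w_{n-1}/w_n$. This gives the first equality in (3.2). The second follows by induction, since $v\in S_{n-1}$ exactly when its parent is in $X_{n-1}$. Summing over $v$ shows that $\hat Z_n$ is unbiased. The positive and negative parts of $\hat N/N-1$ thus have equal means, which is (3.3). □

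### 3.1. Upper and lower bounds for the error

The error is controlled by the nodes whose subtrees are disproportionately large.

**DEFINITION 3.2 (Load).** *The* load *of $v\in L_n$ is $\lambda(v)=N_n|T_v|/N$. For $x>0$ and $\alpha\in(1,2]$, let*

$$\Phi_T(x)=\sum_{v\notin L_0}\frac{|T_v|}{N}\min\Big\{1,\frac{\lambda(v)}x\Big\},\qquad \Lambda_\alpha(T)=\sum_{v\notin L_0}\frac{|T_v|}{N}\,\lambda(v)^{\alpha-1}.$$

On each level the numbers $|T_v|/N$ sum to at most $1$, so $\Phi_T\le h$.

**THEOREM 3.3 (Error and load).** *For every budget $B$ and every $K\ge1$,*

*(a)* $\ e_T(B)\le5\sqrt{h\,\Phi_T(B)}\le5\sqrt{h\,\Lambda_\alpha(T)\,B^{1-\alpha}}$;

*(b)* $\ \Phi_T(K^2)\le3h\,e^*+5h^2B/K$, *where* $e^*=\max_{1\le n\le h}e_{T^{(n)}}(B)$.

*Proof.* (a) For a function $f\ge0$ on the nodes, define the martingale differences

$$D_n(f)=w_n\sum_{v\in X_n}f(v)-w_{n-1}\sum_{v\in S_{n-1}}f(v),\qquad1\le n\le h.$$

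Take $f(v)=|T_v|$. Then $\sum_{S_{n-1}}f=\sum_{X_{n-1}}(f-1)$, so the sum telescopes to $\sum_nD_n(f)=\hat N-N$. Write $f=f_1+f_2$, where $f_1=f\,\mathbf 1\{\lambda>B\}$. By (3.2),

$$\mathbb E\sum_n|D_n(f_1)|\le2\sum_{v\notin L_0}f_1(v)\le2N\Phi_T(B).$$

The inclusion indicators of a uniform subset of fixed size have nonpositive covariances. The conditional variance of $D_n(f_2)$ is therefore at most $(w_n-w_{n-1})\,w_{n-1}\sum_{S_{n-1}}f_2^2$. By (3.1), $w_n-w_{n-1}\le\hat Z_n/B$. Hence the sum $Q$ of the conditional variances satisfies

$$Q\le\Big(\max_{1\le n\le h}\frac{\hat Z_n}{N_n}\Big)\Big(\sum_{n=1}^h\frac{N_n}{B}\,w_{n-1}\sum_{v\in S_{n-1}}f_2(v)^2\Big).$$

By Lemma 3.1, the first factor has mean at most $h$ and the second has mean at most $N^2\Phi_T(B)$. Lemma A.1 and the Cauchy–Schwarz inequality now give

$$e_T(B)\le2\Phi_T(B)+3\sqrt{h\Phi_T(B)}.$$

This proves the first inequality if $\Phi_T(B)\le1$, and otherwise it follows from (3.3). The second inequality holds because $\min\{1,y\}\le y^{\alpha-1}$.

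(b) Fix $n\in\{1,\dots,h\}$ and let $H=\{v\in L_n:\lambda(v)>K\}$. The subtrees rooted in $H$ are disjoint, so $|H|\le N_n/K$. Let $G$ be the event that $X_n$ meets $H$.

The sum $\hat Z_0+\dots+\hat Z_n$ is the output of SE on $T^{(n)}$, so it is below $N_n/2$ with probability at most $2e^*$. When it is not, (3.1) gives $w_n\ge N_n/(2(h+1)B)$. By (3.2),

$$\mathbb P(G)\le2e^*+\frac{2(h+1)B}{N_n}\,|H|\le2e^*+\frac{2(h+1)B}K .$$

The contribution to $\hat N$ of the subtrees rooted in $H$ vanishes outside $G$ and has mean $\sum_{v\in H}|T_v|$. Therefore

$$\sum_{v\in H}\frac{|T_v|}N\le\mathbb E\Big[\frac{\hat N}N\mathbf 1_G\Big]\le e^*+\mathbb P(G).$$

The other nodes of $L_n$ contribute at most $1/K$ to $\Phi_T(K^2)$. Level $n$ thus contributes at most $3e^*+5hB/K$, and we sum over $n$. □

**COROLLARY 3.4 (Criterion for efficiency).** *Consider a family of trees that is closed under truncation. SE is efficient on it if and only if there are $\alpha\in(1,2]$ and $C,c>0$ such that $\Lambda_\alpha(T)\le Ch^c$ for all $h\ge1$ and all members $T$ of height at most $h$.*

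*Proof.* Sufficiency follows from Theorem 3.3(a).

Suppose that SE is efficient with constants $C,c$. Apply Theorem 3.3(b) with $B=\lceil C(h/\varepsilon)^c\rceil$ and $K=B/\varepsilon$. For a suitable constant $C_1$, this gives $\Phi_T(x)\le8h^2\varepsilon$ whenever $x\ge C_1(h/\varepsilon)^{2c+2}$. The same inequality is trivial for $\varepsilon\ge1$. With $\gamma=1/(2c+2)$ we obtain $\Phi_T(x)\le C_2h^3x^{-\gamma}$ for all $x\ge1$.

The measure that puts mass $|T_v|/N$ at $\lambda(v)$ for each $v\notin L_0$ has total mass at most $h$, and its mass above $x$ is at most $\Phi_T(x)$. Integrating this tail bound gives $\Lambda_{1+\gamma/2}(T)\le h+C_2h^3$. □

## 4. Random trees

Let $\xi$ have law $\mathbf p=(p_0,p_1,\dots)$, with mean $\mu\in(0,\infty)$ and variance $\sigma^2\le\infty$. Let $T$ consist of generations $0,\dots,h$ of a Galton–Watson tree with this offspring law. The quantities $e_T(B)$ and $\mathrm{CV}^2_T(B)$ are computed given $T$, so they are now random variables. SE is exact if $\xi$ is constant, and we exclude that case.

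**DEFINITION 4.1 (Sampling error of the offspring law).** *Let $Y=\xi/\mu-1$ and $\psi(x)=\min\{x^2,|x|\}$. For $q\ge1$, let $a(q)$ be the positive solution of*

$$q\,\mathbb E\,\psi\big(Y/a(q)\big)=1,\tag{4.1}$$

*and put $\eta(q)=a(q)/q$.*

The function $a\mapsto\mathbb E\psi(Y/a)$ is continuous and decreases strictly from $\infty$ to $0$. Hence $a(q)$ is well defined and increases to infinity. Klass [15] showed that $\eta(q)$ agrees, up to absolute constants, with the mean absolute value of an average of $q$ independent copies of $Y$. We use only the following direct consequences of (4.1):

$$\eta(q)\le\|Y\|_\alpha\,q^{1/\alpha-1}\quad(1\le\alpha\le2),\qquad q\,\eta(q)^2=\mathbb E\min\{Y^2,a(q)|Y|\}\ \uparrow\ \sigma^2/\mu^2.\tag{4.2}$$

The first holds because $\psi(x)\le|x|^\alpha$.

**THEOREM 4.2 (Upper bound on the SE error).** *Let $\mathbf p$ have finite positive mean, and let $h,B\ge1$. Then*

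$$\mathbb E\big[e_T(B)\mid Z_h>0\big]\le120\,h\,\eta(hB),\tag{4.3}$$

$$\mathbb E\big[\min\{1,\mathrm{CV}_T^2(B)\}\mid Z_h>0\big]\le70\,\frac{\sigma^2h}{\mu^2B}.\tag{4.4}$$

*If $\xi\le k$, the right-hand sides may be replaced by $120\sqrt{kh/B}$ and $70kh/B$, respectively. All these bounds also hold without the conditioning.*

Throughout the proof we write

$$\theta=h\,\eta(hB),\qquad t=\frac{\sigma^2h}{\mu^2B},\qquad\tau=\min\{n:Z_n>B\}.$$

For $n\le\tau$ we have $\hat Z_n=Z_n$, so SE is exact unless $\tau\le h$. The proof rests on two lemmas.

- For $\mu\ge1$, Lemma 4.3 shows that both $Z_{\tau+j}$ and $\hat Z_{\tau+j}$ stay close to $Z_\tau\mu^j$. The random factor $Z_\tau$ cancels in their ratio, so no assumption like (1.1) is needed.
- For $\mu<1$, Lemma 4.4 shows that $\tau\le h$ is unlikely, even after conditioning on survival.

**LEMMA 4.3 (Products of sample means).** *Let $l\le h$. Let $(M_j,b_j)$ be adapted to a filtration $(\mathcal F_j)$, with $M_0=1$, and let $J$ be the first $j$ with $|M_j-1|>1/2$. Suppose that for $j<l\wedge J$ the integer $b_j$ is at least $B/3$ and*

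$$M_{j+1}=M_j\Big(1+\frac1{b_j}\sum_{i=1}^{b_j}Y_{j,i}\Big),$$

*where the $Y_{j,i}$ are $\mathcal F_{j+1}$-measurable and, given $\mathcal F_j$, are independent copies of $Y$. Then $\Delta=\max_{j\le l}|M_{j\wedge J}-1|$ satisfies*

$$\mathbb E\Delta\le9\theta,\qquad\mathbb P(\Delta>1/2)\le27t .$$

*If $\Delta\le1/2$, then $|M_j-1|\le\Delta$ for all $j\le l$.*

*Proof.* Put $a=a(hB)=B\theta$. By (4.1),

$$\mathbb E\big[|Y|\mathbf 1\{|Y|>a\}\big]\le\theta/h,\qquad\mathbb E\big[Y^2\mathbf 1\{|Y|\le a\}\big]\le B\theta^2/h.$$

Write $Y=U+V$, where $U$ and $V$ are the centred versions of $Y\mathbf 1\{|Y|>a\}$ and $Y\mathbf 1\{|Y|\le a\}$. This splits $M_{j\wedge J}-1$ into two martingales.

Before time $J$ we have $|M_j|\le3/2$. The absolute increments of the first martingale therefore have total mean at most $h\cdot\frac32\cdot\frac{2\theta}h=3\theta$. The second martingale has final second moment at most

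$$h\cdot\frac94\cdot\frac3B\cdot\frac{B\theta^2}h=\frac{27}4\theta^2 .$$

By Doob's inequality, its maximum absolute value has mean at most $\sqrt{27}\,\theta<6\theta$. This proves $\mathbb E\Delta\le9\theta$.

The same computation without splitting gives $\mathbb E(M_{l\wedge J}-1)^2\le27t/4$. The events $\{\Delta>1/2\}$, $\{J\le l\}$ and $\{|M_{l\wedge J}-1|>1/2\}$ coincide, and the remaining claims follow. □

**LEMMA 4.4 (Width of a surviving subcritical tree).** *If $\mu<1$, then $\mathbb P(\tau\le h\mid Z_h>0)$ and $\mathbb P(\tau\le h)$ are both at most $h\iota$, where*

$$\iota=\mathbb E\Big[\frac\xi\mu\min\Big\{1,\frac{\xi-1}B\Big\}\Big].$$

*Proof.* By Lemma A.2, it suffices to bound the probability in the size-biased tree. Let $A_n$ be the number of its nodes at level $n$ that are off the spine. Then $A_0=0$, and $A_{n+1}$ is a sum of $A_n$ independent copies of $\xi$ and an independent variable $\xi^*-1$, where $\mathbb P(\xi^*=j)=jp_j/\mu$.

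The function $\varphi(x)=\min\{1,x/B\}$ is nondecreasing, concave and subadditive on $[0,\infty)$. Hence

$$\mathbb E[\varphi(A_{n+1})\mid A_0,\dots,A_n]\le\varphi(\mu A_n)+\mathbb E\varphi(\xi^*-1)\le\varphi(A_n)+\iota .$$

Thus $\varphi(A_n)+(h-n)\iota$, $0\le n\le h$, is a nonnegative supermartingale started at $h\iota$. If some level has more than $B$ nodes, this supermartingale is at least $1$ at that level. The maximal inequality completes the proof. □

*Proof of Theorem 4.2.* By (3.3), we may assume $\theta\le1/60$ when proving (4.3). Likewise we may assume $t\le1/70$ when proving (4.4).

*Case $\mu<1$.* Only values $\xi\ge2$ contribute to $\iota$. For these, $\xi-1\le Y$ and $\xi/\mu\le2Y$. Therefore

$$h\iota\le2hB\,\mathbb E\psi(Y/B).$$

The right-hand side is at most $2t$, since $\psi(x)\le x^2$. It is also at most $2\theta$, by (4.1), because $Y/B=\theta Y/a(hB)$ and $\psi(\theta x)\le\theta\psi(x)$. If $\xi\le k$, then directly $h\iota\le kh/B$. Both $e_T(B)/2$ and $\min\{1,\mathrm{CV}_T^2(B)\}$ are at most $\mathbf 1\{\tau\le h\}$. All the claims now follow from Lemma 4.4, using $\min\{1,y\}\le\sqrt y$ in the bounded case.

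*Case $\mu\ge1$.* Work on the event $\{\tau\le h\}$. Write $\mathbb E_\tau$ and $\mathbb P_\tau$ for conditioning on $\tau$ and $T^{(\tau)}$. For $0\le j\le l=h-\tau$, put

$$M_j=\frac{Z_{\tau+j}}{Z_\tau\mu^j},\qquad\hat M_j=\frac{\hat Z_{\tau+j}}{Z_\tau\mu^j},\qquad A=N_{\tau-1}+Z_\tau\sum_{i=0}^l\mu^i .$$

Lemma 4.3 applies to $M$, in the filtration generated by the levels, with $b_j=Z_{\tau+j}\ge BM_j$.

By (2.1), $\hat M$ satisfies the same recursion in the filtration generated by the run, with $b_j=|X_{\tau+j}|$. Indeed, nodes are selected before their degrees are read. Since $\hat Z_\tau>B\ge\hat Z_n$ for $n<\tau$, and $\mu\ge1$, identity (3.1) gives

$$|X_{\tau+j}|=\frac{B\,\hat Z_{\tau+j}}{\max_{i\le j}\hat Z_{\tau+i}}\ge\frac{B\,\hat M_j}{\max_{i\le j}\hat M_i}.\tag{4.5}$$

This is at least $B/3$ until $\hat M$ leaves $[1/2,3/2]$, so Lemma 4.3 applies to $\hat M$ as well. Let $\Delta$ and $\hat\Delta$ be the two maximal deviations.

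If $\Delta\le1/2$, then $Z_h>0$ and $|N/A-1|\le\Delta$. If $\hat\Delta\le1/2$, then $|\hat N/A-1|\le\hat\Delta$. When both hold, $\hat N/N\ge1-\Delta-\hat\Delta$. In all cases, therefore, $(1-\hat N/N)^+\le2(\Delta+\hat\Delta)$. By (3.3),

$$\mathbb E_\tau\,e_T(B)\le72\theta,\qquad\mathbb P_\tau(Z_h>0)\ge1-18\theta .$$

It follows that

$$\mathbb E\,e_T(B)\le72\theta\,\mathbb P(\tau\le h),\qquad\mathbb P(Z_h>0)\ge0.7\,\mathbb P(\tau\le h).$$

These two inequalities give (4.3), with or without conditioning.

For (4.4) we consider $\hat M$ without stopping. By (4.5) and the Cauchy–Schwarz and Doob inequalities,

$$\mathbb E_\tau(\hat M_{j+1}-\hat M_j)^2\le\frac th\,\mathbb E_\tau\Big[\hat M_j\max_{i\le j}\hat M_i\Big]\le\frac{2t}h\,\mathbb E_\tau\hat M_j^2 .$$

Hence $\mathbb E_\tau(\hat M_j-1)^2\le e^{2t}-1$ for all $j\le l$. By convexity, the same bound holds for $\mathbb E_\tau(\hat N/A-1)^2$.

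Since $A$ is determined by $T$, we have $\operatorname{Var}(\hat N\mid T)\le\mathbb E[(\hat N-A)^2\mid T]$. Also $N\ge A/2$ when $\Delta\le1/2$. Thus

$$\mathbb E_\tau\min\{1,\mathrm{CV}_T^2(B)\}\le4(e^{2t}-1)+27t\le36t,\qquad\mathbb P_\tau(Z_h>0)\ge1-27t\ge0.6 .$$

We obtain (4.4) as before.

Finally, if $\xi\le k$, then $\sigma^2/\mu^2\le k/\mu\le k$. So $t\le kh/B$, and $\theta\le\sqrt t$ by (4.2). □

### 4.1. The laws for which SE is an FPRAS

We call an estimator an *FPRAS for almost all surviving trees* if it is an FPRAS on a set of trees whose probability, given $Z_h>0$, tends to $1$ as $h\to\infty$. Budgets and numbers of runs are chosen before the tree is inspected.

**THEOREM 4.5 (FPRAS).**

*(a) Let $\alpha\in(1,2]$, $\|Y\|_\alpha\le\kappa$ and $\varepsilon,\delta\in(0,1)$. Suppose that*

$$B\ge h^{1/(\alpha-1)}\Big(\frac{480\kappa}{\varepsilon\delta}\Big)^{\alpha/(\alpha-1)}.$$

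*Given $Z_h>0$, with probability at least $1-\delta$ the tree satisfies $\mathbb P(|\hat N-N|\le\varepsilon N\mid T)\ge3/4$. The same holds if $\xi\le k$ and $B\ge kh\,(480/(\varepsilon\delta))^2$. In particular, SE is an FPRAS for almost all surviving trees if $k$, or $\kappa$ for a fixed $\alpha$, is polynomial in $h$. The law may depend on $h$.*

*(b) Fix a law with $1<\mu<\infty$ and $\mathbb E\xi^\alpha=\infty$ for every $\alpha>1$. Let $\bar N$ be the average of $r_h$ independent runs with budget $B_h$, where $r_hB_h$ is bounded by a polynomial in $h$. Along an infinite sequence of heights, $\bar N/N\to0$ in probability given $Z_h>0$. In particular, SE is not an FPRAS for almost all surviving trees.*

*Proof.* (a) Theorem 4.2 and (4.2) give $\mathbb E[e_T(B)\mid Z_h>0]\le\varepsilon\delta/4$. Now apply Markov's inequality twice. To obtain one set of trees for all accuracies, take $(\varepsilon,\delta)=(2^{-j},2^{-j}h^{-2})$ for $j\ge1$. The union of the exceptional sets has conditional probability at most $h^{-2}$.

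(b) Choose an integer $c\ge1$ with $r_hhB_h\le h^c$ for large $h$. Put $x=x_h=h^{c+1}$ and $m(y)=\mathbb E\min\{\xi,y\}$. We claim that

$$m(x_h^2)\ge(1+h^{-1/2})\,m(x_h)\tag{4.6}$$

for infinitely many $h$. If not, then $m(x_{h^2})-m(x_h)\le\mu h^{-1/2}$ for all large $h$. Summing along $h,h^2,h^4,\dots$ gives $\mu-m(x_h)=O(h^{-1/2})$. Hence

$$y\,\mathbb P(\xi>2y)\le\mu-m(y)=O\big(y^{-1/(2c+2)}\big).$$

This makes a moment of order greater than one finite, a contradiction.

Let $h$ be large and satisfy (4.6), so that also $m(x)>1$. The degrees read within one run are independent copies of $\xi$. The probability that any run meets a degree above $x$ is thus at most $h^c\mu/x=\mu/h$. Outside this event, $\hat Z_n$ equals the product in (2.1) computed with degrees capped at $x$, and that product has mean at most $m(x)^n$. By Markov's inequality, $\bar N\le h^2m(x)^h$ with probability $1-o(1)$.

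Next let $n=\lfloor h^{1/4}\rfloor$. From level $n$ on, keep only the first $x^2$ children of each node. Given $Z_n>0$, the resulting population at level $h$ has mean $Z_n\,m(x^2)^{h-n}$ and squared coefficient of variation at most $hx^4/Z_n$. By fact (F1) of the Appendix, the latter tends to $0$ on the event of non-extinction. On that event, up to probability $o(1)$, we therefore have $N\ge\frac12m(x^2)^{h-n}$. By (4.6),

$$\bar N/N\le2h^2\mu^n(1+h^{-1/2})^{-h}\to0 .$$

The events $\{Z_h>0\}$ decrease to the event of non-extinction, which has positive probability. This proves the claim. □

### 4.2. A lower bound for all algorithms

An algorithm that knows $\mu$ exactly can extrapolate from the first few levels. A meaningful lower bound must therefore leave some uncertainty about the law. Two nearby candidates are enough.

**THEOREM 4.6 (Optimality of SE).** *Fix a non-constant law $\mathbf p$ with $\mu>1$ and $\mathbb E\xi^\alpha<\infty$ for some $\alpha\in(1,2]$. Let $q=q(h)$ be integers with $q\to\infty$ and $\log q=o(h)$, and put*

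$$\varepsilon=\tfrac1{100}\min\{1,h\,\eta(q)\}.$$

*There is a law $\mathbf p'$, depending on $q$, with the following properties.*

*(a) We have $0.8\,p_j\le p'_j\le1.2\,p_j$ for all $j$, and $\mathbf p'\to\mathbf p$ in total variation. The sampling error of $\mathbf p'$ satisfies $\eta'(q)\le5\eta(q)$.*

*(b) For all large $h$, the output $W$ of any randomized adaptive algorithm that makes at most $q$ queries satisfies*

$$\mathbb P\big(|W-N|>\varepsilon N\mid Z_h>0\big)\ge2/5$$

*under at least one of $\mathbf p$ and $\mathbf p'$.*

For $q=hB$, part (a) and Theorem 4.2 show that SE has mean relative error at most $600\,h\eta(q)$ under both laws.

*Proof.* Write $a=a(q)$ and $\eta=\eta(q)$. Primes refer to $\mathbf p'$.

*Step 1: the perturbation.* Let $g=g(\xi)$ be $Y/a$ clipped to $[-1,1]$, and put

$$p'_j=p_j\Big(1+\frac{g(j)-\mathbb Eg}{10}\Big).$$

The ratio bounds in (a) are immediate. Since $g$ is nondecreasing, $\mathbf p'$ stochastically dominates $\mathbf p$. We have $Yg=a\psi(Y/a)$ and $g^2\le\psi(Y/a)$, so (4.1) gives

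$$\mu'=\mu(1+\eta/10),\qquad\chi^2(\mathbf p'\,\|\,\mathbf p)\le\frac1{100q}.$$

Hence $\mathbf p'\to\mathbf p$. Moreover, samples of size $q$ from the two laws have total variation distance at most $\frac12(e^{1/100}-1)^{1/2}<0.06$.

As functions of the offspring count, $|Y'|\le|Y|+\eta/10$. Using $\psi(x+y)\le4\psi(x)+4\psi(y)$ and $\psi(x/5)\le\psi(x)/5$, we get

$$q\,\mathbb E'\psi\Big(\frac{Y'}{5a}\Big)\le\frac45\Big(1.2+q\,\psi\Big(\frac1{10q}\Big)\Big)<1 .$$

So $a'(q)\le5a$, which completes (a).

*Step 2: the middle level determines the size.* Put

$$n=\lfloor h/2\rfloor,\qquad l=h-n,\qquad B_0=\lfloor\mu^{h/4}\rfloor,\qquad F(y)=\sum_{j=0}^ly^j.$$

On $\{Z_n\ge B_0\}$, apply Lemma 4.3 with $B_0$ in place of $B$ to $M_j=Z_{n+j}/(Z_n\mu^j)$. By (4.2), the resulting bound on $\mathbb E\Delta$ is exponentially small in $h$. The same holds under $\mathbf p'$, because $\mathbb E'|Y'|^\alpha$ is bounded uniformly in $q$. Furthermore, $\mathbb EN_{n-1}=O(\mu^{h/2})$, whereas $B_0F(\mu)\ge B_0\mu^{h/2}$.

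By Markov's inequality, there is therefore $\gamma>0$ such that, outside events of probability $o(1)$,

$$\begin{aligned}Z_n\ge B_0&\ \Longrightarrow\ N\le(1+e^{-\gamma h})Z_nF(\mu),\\ Z'_n\ge B_0&\ \Longrightarrow\ N'\ge(1-e^{-\gamma h})Z'_nF(\mu').\end{aligned}\tag{4.7}$$

Under weights proportional to $\mu^j$ on $\{0,\dots,l\}$, the mean of $j$ is at least $l/2\ge h/4$. Bernoulli's inequality then gives

$$F(\mu')/F(\mu)\ge1+h\eta/40\ge1+2.5\,\varepsilon .\tag{4.8}$$

By (4.2), $\eta\ge\eta(1)/\sqrt q=e^{-o(h)}$, so $e^{-\gamma h}=o(\varepsilon)$.

*Step 3: coupling.* Let $s_m=\mathbb P(Z_m>0)$ and $s=\lim s_m>0$. Fix $m$ with $s\ge0.9\,s_m$.

Realize each infinite branching process by independent labels $\xi_u$, indexed by the finite words $u$ of positive integers. The children of a node $u$ are $u1,\dots,u\xi_u$. First reveal the labels of all nodes of depth less than $m$. Then run the algorithm, and read dummy labels if necessary so that exactly $q$ new labels are read. The successively read labels are independent with the offspring law. Given them, so are all the unread labels.

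We may therefore couple the two experiments as follows.

- Both use the same internal randomness.
- The labels in the first stage agree with probability $1-o(1)$. This is possible because $m$ is fixed and $\mathbf p'\to\mathbf p$.
- Independently, the next $q$ labels agree with probability at least $0.94$.
- If all these labels agree, the unread labels are coupled so that $\xi_u\le\xi'_u$.

When all the read labels agree, the two outputs are equal and $T\subseteq T'$. The probability that this happens and that the unprimed process never dies out is at least

$$0.94\,s_m-(s_m-s)-o(1)\ge0.84\,s_m-o(1).$$

By (F1) and Step 2, we lose only $o(1)$ by also requiring $Z_n\ge B_0$ and (4.7). Each of these requirements concerns one tree alone, so the loss is uniform over algorithms.

On the remaining event, both trees reach level $h$ and $Z_n'\ge Z_n\ge B_0$. For large $h$, (4.7) and (4.8) give

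$$\frac{N'}N\ge1+2.4\,\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.$$

The common output thus has relative error greater than $\varepsilon$ on at least one of the trees. So under one of the two laws, the event $\{|W-N|>\varepsilon N,\ Z_h>0\}$ has probability at least $0.42\,s_m-o(1)$. Under either law, $\{Z_h>0\}$ has probability at most $s_m+o(1)$. Part (b) follows. □

### 4.3. FPRAS for trees with several types

Now let each node have one of $d$ types. Nodes reproduce independently, and the joint law of the numbers and types of the children depends only on the type of the parent. SE does not see the types. The mean matrix may be reducible or periodic, and reproduction may be deterministic.

**THEOREM 4.7 (Almost sure FPRAS for several types).** *Fix such a process, and suppose that for some $\alpha\in(1,2]$ the number of children of each type of parent has a finite moment of order $\alpha$. Let $T$ be its family tree. Almost surely there is $h_0$ such that*

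$$e_{T^{(h)}}(B)\le5\sqrt{h^{5d+7}B^{1-\alpha}}\qquad\text{for all }h\ge h_0\text{ and all }B\ge1 .$$

*Proof.* By Theorem 3.3(a), it suffices to show that $\Lambda_\alpha(T^{(h)})=O(h^{5d+5})$ almost surely. This is clear when $T$ is finite. In general,

$$\Lambda_\alpha(T^{(h)})=N_h^{-\alpha}\sum_{n=1}^hN_n^{\alpha-1}V_{n,h},\qquad V_{n,h}=\sum_{v\in L_n}\big|T^{(h)}_v\big|^\alpha .\tag{4.9}$$

For a type $i$, restrict the mean matrix to $i$ and the types reachable from $i$. Let $\rho_i$ be the larger of $1$ and the spectral radius of this restriction. Then $\rho_j\le\rho_i$ if $j$ is reachable from $i$. Constants $C$ may change from line to line.

*Step 1: moments.* Start from type $i$. The Jordan form gives $\mathbb E_iZ_n\le C(n+1)^{d-1}\rho_i^n$, and so $m_i(n):=\mathbb E_iN_n\le C(n+1)^d\rho_i^n$. Write $m_v$ for the function belonging to the type of a node $v$. By telescoping,

$$N_n-m_i(n)=\sum_{j<n}\sum_{v\in L_j}\Big(1+\sum_{u\text{ child of }v}m_u(n-j-1)-m_v(n-j)\Big).$$

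Given generations $0,\dots,j$ and their types, the terms indexed by $L_j$ are independent and centred. Their absolute moments of order $\alpha$ are at most $C(n+1)^{2d}\rho_i^{\alpha(n-j)}$. Apply (F3) within each level and then across levels to obtain

$$\mathbb E_iN_n^\alpha\le C(n+1)^{3d}\rho_i^{\alpha n}.$$

Consequently $\mathbb E_iV_{n,h}\le C(h+1)^{4d-1}\rho_i^{\,n+\alpha(h-n)}$. By Markov's inequality and the Borel–Cantelli lemma, there is almost surely a finite random $C$ such that

$$N_n\le C(n+1)^{d+2}\rho_i^n,\qquad V_{n,h}\le C(h+1)^{4d+2}\rho_i^{\,n+\alpha(h-n)}\qquad(0\le n\le h).\tag{4.10}$$

There are only countably many possible nodes. So almost surely (4.10) holds in the subtree of every node, with that node's type and its own constant.

*Step 2: the realized growth rate.* Suppose $T$ is infinite. Let $I$ be the random set of types that occur infinitely often, and let $\rho=\max_{i\in I}\rho_i$. Choose a level $n_0$ all of whose types lie in $I$. Sum (4.10) over the finitely many subtrees rooted in $L_{n_0}$. This shows that (4.10) holds for $T$ with $\rho$ in place of $\rho_i$, whenever $n_0\le n\le h$.

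*Step 3: a matching lower bound.* Let $E_i$ be the event $\{\inf_hN_h/\rho_i^h>0\}$. We claim that $\pi_i:=\mathbb P_i(E_i)>0$. This is trivial if $\rho_i=1$.

Otherwise, some irreducible class with Perron root $\rho_i$ is reachable from $i$, and with positive probability a node of this class appears. Consider its descendants within the class, at times that are multiples of the period $r$ of the class. They form a branching process whose mean matrix is primitive with Perron root $\rho_i^r>1$. By Step 1, its offspring counts have a finite moment of order $\alpha$. The claim follows from (F2) and the monotonicity of $N_h$.

Whenever type $i$ occurs at level $n$ of $T$, the conditional probability of $E_i$ given generations $0,\dots,n$ is at least $\pi_i$. By Lévy's zero–one law, $E_i$ holds almost surely on $\{i\in I\}$. Hence $N_h\ge\rho^h/C$ for all $h$, with a finite random $C$.

*Step 4: conclusion.* Since $V_{n,h}\le N_h^\alpha$, the levels $n<n_0$ contribute $O(1)$ to (4.9). By Steps 2 and 3, each other level contributes at most

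$$Ch^{5d+4}\rho^{-\alpha h+(\alpha-1)n+n+\alpha(h-n)}=Ch^{5d+4}.$$

Summing over the levels completes the proof. □

## 5. Examples

**Random trees.** Fix a non-constant supercritical law and $\varepsilon\le1/100$, and let $h\to\infty$. Table 1 gives the order of the number of queries needed for relative error $\varepsilon$ with probability $3/4$. The probability is over both the surviving tree and the algorithm. The values of $\eta$ follow from (4.1) and (4.2). One run of SE attains each order by Theorem 4.2, and no algorithm does better in the sense of Theorem 4.6.

*TABLE 1. Optimal numbers of queries. In the last two rows the constants depend on the law.*

| Offspring law | Order of $\eta(q)$ | Order of queries |
|---|---|---|
| $\sigma^2<\infty$ | $(\sigma/\mu)\,q^{-1/2}$ | $\sigma^2h^2/(\mu^2\varepsilon^2)$ |
| $\mathbb P(\xi>x)\asymp x^{-2}$ | $(q^{-1}\log q)^{1/2}$ | $(h/\varepsilon)^2\log(h/\varepsilon)$ |
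| $\mathbb P(\xi>x)\asymp x^{-\beta}$, $1<\beta<2$ | $q^{1/\beta-1}$ | $(h/\varepsilon)^{\beta/(\beta-1)}$ |

The first row includes the law $(0.3,0.4,0.1,0.2)$ used in the experiments of [22], for which (1.1) fails.

**A non-random tree.** In the "big fat tree" of [22, Section 5], the root has three children. One starts a complete binary tree, and the other two behave like the root. Vaisman and Kroese proved that Knuth's estimator has an exponentially large coefficient of variation on this tree. For SE they gave only numerical evidence.

Here $N_n=(n+1)2^n$, and $|T_v|\le(h-n+1)2^{h-n}$ for $v\in L_n$. Every non-root node therefore has load at most $h$, so $\Phi_T(B)\le h^2/B$. Theorem 3.3(a) gives

$$e_T(B)\le5\sqrt{h^3/B},$$

and SE is an FPRAS on this family.

## 6. Concluding remarks

For fixed supercritical laws with finite mean, we have determined when SE is an FPRAS. When it is, a single run has the optimal order of query complexity in the sense of Theorem 4.6. The upper bound is uniform over all laws with finite positive mean, but we do not claim that it is sharp for critical or subcritical laws. We have not optimized the numerical constants or the exponent in Theorem 4.7. It remains open to find the best exponent for reducible processes, and to decide whether SE attains the best leading constant among all algorithms when the variance is finite.

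## Appendix

We quote three classical results.

**(F1)** If a Galton–Watson process has $1<\mu<\infty$, then it survives with positive probability, and $Z_n^{1/n}\to\mu$ almost surely on survival. This follows from the Seneta–Heyde theorem [2, Chapter I].

**(F2)** Suppose that a branching process with finitely many types has a primitive mean matrix with Perron root $\rho>1$, and that its offspring counts satisfy $\mathbb E\,\xi\log^+\xi<\infty$. Then $Z_n/\rho^n$ converges almost surely to a limit that is positive with positive probability [14].

**(F3)** Martingale differences $D_j$ satisfy $\mathbb E|\sum_jD_j|^\alpha\le2\sum_j\mathbb E|D_j|^\alpha$ for $1\le\alpha\le2$ [3].

The next two lemmas are also standard; see [6] and [11, 17], respectively. We include their short proofs.

**LEMMA A.1 (First moment of a martingale).** *Let $M$ be a finite sum of square-integrable martingale differences, and let $Q$ be the sum of their conditional variances. Then $\mathbb E|M|\le3\,\mathbb E\sqrt Q$.*

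*Proof.* Stop the martingale just before the accumulated conditional variance would exceed $x^2$. Chebyshev's inequality gives

$$\mathbb P(|M|>x)\le\mathbb P(Q>x^2)+x^{-2}\,\mathbb E\min\{Q,x^2\}.$$

The integrals of the two terms over $x>0$ are $\mathbb E\sqrt Q$ and $2\,\mathbb E\sqrt Q$. □

Let $G_m$ consist of generations $0,\dots,m$ of a Galton–Watson tree with $0<\mu<1$. Let $G_m^+$ be this tree conditioned on $Z_m>0$, and for $m\ge1$ let $G_m^-$ be this tree conditioned on $Z_m=0$.

The *size-biased tree* $G_m^*$ is defined recursively. For $m=0$ it is a single node. For $m\ge1$ its root has $j$ children with probability $jp_j/\mu$. One child, which continues the *spine*, carries a copy of $G^*_{m-1}$. The others carry independent copies of $G_{m-1}$.

Write $G\preceq G'$ if the two trees can be coupled so that no level of $G$ is larger than the same level of $G'$.

**LEMMA A.2 (Domination).** *We have $G_m^-\preceq G_m\preceq G_m^*$ and $G_m^+\preceq G_m^*$.*

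*Proof.* We use induction on $m$. For $m=0$, the trees $G_0$, $G_0^+$ and $G_0^*$ coincide. Let $m\ge1$ and $r=\mathbb P(Z_{m-1}=0)$. When $m=1$ we have $r=0$, and no copies of $G_0^-$ arise below. Recall that reweighting a law by a nonincreasing function makes it stochastically smaller.

In $G_m^-$, the root degree has weights $p_jr^j$, and the subtrees are independent copies of $G_{m-1}^-$. Hence $G_m^-\preceq G_m$. The size-biased law dominates $\mathbf p$, which gives $G_m\preceq G_m^*$.

In $G_m^+$, the root degree has weights $p_j(1-r^j)$. This law is dominated by the size-biased law, because $(1-r^j)/j$ is nonincreasing in $j\ge1$. Condition on the root degree and on the first child with a descendant at level $m$. The subtrees are then independent. That child carries a copy of $G_{m-1}^+$, the earlier children carry copies of $G_{m-1}^-$, and the later ones carry copies of $G_{m-1}$. The induction hypothesis gives $G_m^+\preceq G_m^*$. □
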